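# Starving a vehicle that waits at the median of its past targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a vehicle that follows the no-communication routing policy of Arsie and Frazzoli: it chases the nearest outstanding target, and otherwise waits at the geometric median of the targets it has served. We ask how many targets it is sure to obtain against one rival of equal speed. A vehicle with a fixed interior waiting point keeps a constant fraction. We prove that, for a small arrival rate $\lambda$, the median policy guarantees a fraction of exact order $(\lambda/\log(1/\lambda))^{3/4}$ in a smooth convex region, and of exact order $\lambda$ in a convex polygon. In the light-load limit in a smooth region, the rival can hold the vehicle to $n^{1/4+\varepsilon}$ of the first $n$ targets, however long the vehicle has been trained. No exponent below $1/4$ has this property. The rival achieves this by giving selected targets away. In smooth regions, waiting at the mean guarantees polynomially more. As a consequence, the policy is not a Nash equilibrium when agents maximize the number of targets they visit.

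## 1 Introduction

In dynamic vehicle routing, a team of vehicles must visit targets that appear at random times and places [3, 4]. When targets are rare, the main decision is where to wait. Arsie and Frazzoli [1] proposed that each vehicle wait at the geometric median, or Fermat–Torricelli (FT) point, of the targets it has served. This median version of MacQueen's algorithm [5] needs neither messages nor knowledge of the target distribution. They also stated that the policy is a Nash equilibrium when each vehicle maximizes its number of visits. The later journal article [2] uses a different payoff, which we do not study.

Competition for customers in a region goes back to Hotelling [6]. The best reply to a stationary vehicle is to stand next to it and leave it a half-plane [7], and one-round Voronoi games extend this to several sites [8, 9]. In these models a well-placed incumbent keeps a constant share. A vehicle that learns is in a different position, because its competitor influences the data from which it learns. Feedback of this kind has been studied for competing predictors [10], as have the exploitation of no-regret learners [11] and the gradual poisoning of an online centroid [12].

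One might expect the median to resist such manipulation. Its breakdown point is $1/2$ [13], and the influence of a single strategic data point is analyzed in [14]. These results concern an adversary who inserts arbitrary points into a given sample. A rival vehicle cannot create targets and can only select among the random ones, but it can do so forever.

In this paper we determine what the policy of [1] guarantees against one such rival. We are not aware of earlier bounds on this quantity. We obtain its exact order at small positive arrival rates (Theorem 14) and its exact exponent in the light-load limit (Theorem 15). Both answers come from the behavior of the median of a very thin set; for thin triangles, this median has been studied in [15].

Section 2 sets up the game and Section 3 describes two policies for the rival. Section 4 contains the proofs and a comparison with MacQueen's rule. Section 5 treats the equilibrium question, and Section 6 lists what remains open.

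## 2 Problem formulation

Let $Q\subset\mathbb R^2$ be a compact convex set with non-empty interior and diameter $D$. We call $Q$ *smooth* if its boundary is $C^2$. The distance $d(p)$ from $p$ to $\partial Q$ is a concave function on $Q$. Let $\varphi$ be a continuous, strictly positive probability density on $Q$, and write $\varphi(S)=\int_S\varphi$. The letters $c,C$ denote positive constants that depend only on $Q$ and $\varphi$ and may change from line to line.

Targets $e_1,e_2,\dots$ are independent with density $\varphi$. They appear at the times $a_1<a_2<\cdots$ of an independent Poisson process of rate $\lambda$, which is assumed small throughout. Two vehicles move in $Q$ with speed at most one. The first to reach a target wins it and removes it.

The first vehicle, the *learner*, has a *memory* $B$. This consists of a finite initial set $B_0$, possibly empty, and the targets it has won. The learner follows the policy $\pi_{\rm nc}$ of [1], always at unit speed:

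1. If some target is outstanding, it moves toward the nearest one.
2. Otherwise it moves to its *reference point*, the nearest minimizer of $W(p)=\sum_{q\in B}\|q-p\|$, and waits there.

Its initial position and $B_0$ lie in the interior of $Q$, so almost surely it stays in the interior. The second vehicle, the *rival*, may follow any causal rule. Ties go to the learner.

Let $N_n$ be the number of targets among $e_1,\dots,e_n$ won by the learner, and let $B_n$ consist of these targets and $B_0$. If nothing is outstanding just before $a_{n+1}$, let $p_n$ be the reference point at that time.

The analysis in [1] concerns the limit in which the vehicles always have time to settle between targets. We call this the *light-load game*, or the case $\lambda=0$. In round $n+1$ the learner stands at $p_n$, the rival chooses a position, and $e_{n+1}$ is revealed. If the rival is strictly closer to the target, it may take it. In every other case the learner wins it.

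**Definition 1 (Pull).** Let $\operatorname{vers}(v)=v/\|v\|$, with $\operatorname{vers}(0)=0$. The *pull* at $p$ of a finite set $B$, or of a region $A\subset Q$, is
$$F_B(p)=\sum_{q\in B}\operatorname{vers}(q-p),\qquad F_A(p)=\int_A\operatorname{vers}(q-p)\,\varphi(q)\,dq .$$

The derivative of $W$ at $p$ in a unit direction $v$ is
$$\mathbf 1_{\{p\in B\}}-v\cdot F_B(p). \tag{1}$$
Hence the reference point lies in the *solution set* of [1]:
$$\|F_{B_n}(p_n)\|\le 1. \tag{2}$$

Our problem is to find how small the rival can make $N_n$.

## 3 Description of the rival's policies

A *cap* is a set $G=\{q\in Q:\nu\cdot q<\ell\}$, where $\nu$ is a unit vector. Suppose that the learner waits at $p\in G$, and let $S\supset G$. A rival waiting at $p+\epsilon\nu$, with $\epsilon>0$ small, is strictly closer than the learner to every point of $Q\setminus G$. It can therefore take the next target if it falls outside $S$, and stand still otherwise. We then say that the rival *guards* $G$ and *concedes* $S$. Both policies below are built from this move.

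### 3.1 A squeezing policy

Choose a Cartesian coordinate $y$ whose range on $Q$ is $[0,H]$, and put $A(Y)=Q\cap\{y<Y\}$. Fix a *floor* $h\in(0,H]$. The rival maintains a level, starting from $Y_1=H+1$, and normally sets
$$Y_{n+1}=\max\Big\{h,\;Y_n-\frac1{(n+1)\log(n+1)}\Big\}. \tag{3}$$
If $p_n$ is defined and $y(p_n)$ is at least the value (3), it *resets* the level to $Y_{n+1}=H+1$ instead.

Whenever the first $n$ targets have been served and no other is outstanding, the rival moves into position to guard and concede $A(Y_{n+1})$. Its behavior when a new arrival interrupts a maneuver is immaterial.

### 3.2 A baiting policy

This policy is for the light-load game in a smooth region. A point $O\in Q$ farthest from some fixed point is a boundary point of positive curvature. The light-load game is invariant under dilations. We may therefore assume that $O=(0,0)$, that $Q\subset\{y\ge0\}$, and that the boundary near $O$ is $y=(1+o(1))x^2$.

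The parameters are integers $\Lambda,b,K\ge 10$ and a small number $w_0>0$. For $\alpha<\alpha'$, let $\operatorname{cap}(\alpha,\alpha')$ be the part of $Q$ strictly below the line through $(\alpha,\alpha^2)$ and $(\alpha',\alpha'^2)$. Put
$$w_j=w_0b^{-j},\qquad P_j=\operatorname{cap}(-5w_j,-3w_j),\qquad R_j=\operatorname{cap}(-6w_j,Kw_j).$$
The small caps $P_j$ approach $O$ from the left. The large cap $R_j$ contains $P_j$ and $P_{j+1}$, and most of it lies to the right of $O$. Writing $q=(x_q,y_q)$, define the *imbalance* of the current memory by
$$I(x)=\#\{q\in B:x_q>x\}-\#\{q\in B:x_q\le x\}.$$

The rival proceeds as follows.

1. **Preparation.** Run the squeezing policy, with direction and floor chosen so that $A(h)=P_1$. Stop after the first round $T$ at which $B_T$ differs from $\{e_s\in P_1:s\le T\}$ in at most $\log T$ points. Put $t_j=T(\Lambda b^4)^j$ for $j\ge0$, and continue with $j=1$.
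2. **Holding phase $j$.** Until round $t_j$, guard $P_j$ and concede $P_j\cup P_{j+1}$.
3. **Moving phase $j$.** Guard and concede $R_j$ until $I(-4w_{j+1})\ge0$. Then start holding phase $j+1$.

The rival *abandons* the attempt if the reference point is outside the cap to be guarded, or if moving phase $j$ reaches $t_j$ rounds. It then starts a new preparation.

**Remark 2.** Neither policy needs communication. A rival that knows the learner's initial state and observes the outstanding targets can reconstruct the learner's position and memory.

## 4 Performance analysis

### 4.1 Overview of the argument

Near a point of positive curvature, a cap of height $h$ has mass of order $h^{3/2}$. Its pull at the midpoint of its chord is only of order $h^2\log(1/h)$, because most of the cap lies almost horizontally from that point. The logarithm comes from targets horizontally close to the midpoint. In contrast, each target deep inside $Q$ pulls the learner inward with a force of order one.

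At positive load the learner cannot be denied a fraction of order $\lambda$ of deep targets, which leads to the balance $h^2\log(1/h)\asymp\lambda$. In light load only the initial memory is unavoidable, which suggests $nh^2\approx1$.

The obstacle to attaining the second balance is that targets conceded earlier also pull inward. The baiting policy moves the learner sideways, to a place where recent gifts benefit from the logarithm and most older targets do not.

The proof has three parts.

1. We show that the squeezing policy reaches its floor whenever the pull of the caps exceeds a multiple of $\lambda$.
2. We bound $d(p_n)$ from below against an arbitrary rival.
3. We show that the baiting policy abandons only finitely many attempts.

### 4.2 Preliminary estimates

**Lemma 3.** Let $J(a,\beta)=\int_0^a\!\int_0^\beta z(x^2+z^2)^{-1/2}\,dz\,dx$. Then
$$\tfrac12\beta^2\log(1+a/\beta)\le J(a,\beta)\le\beta^2\log(1+a/\beta).$$
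If a subset of $\{z\ge0\}$ has vertical sections of length at least $\beta$ over $0\le x\le a$, then the same integrand has integral at least $J(a,\beta)$ over that set.

*Proof.* The inner integral equals $\beta^2/(\sqrt{x^2+\beta^2}+x)$, and this denominator lies between $x+\beta$ and $2(x+\beta)$. The last claim holds because the integrand increases with $z$. ∎

For $\lambda>0$, feed the arrival times to an auxiliary single-server queue with constant service time $2D$. Call a target other than the first *fresh* if it finds this queue empty. Call it *isolated* if, in addition, the next arrival comes more than $D$ later. For $\lambda=0$, all targets count as fresh and isolated.

**Lemma 4.** Let $\lambda>0$. Whatever the rival does, nothing is outstanding during the $D$ time units before a fresh target appears. Almost surely, the asymptotic fraction of targets that are not isolated is at most $3\lambda D$.

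*Proof.* While targets are outstanding and none is removed, the learner's distance to the nearest one decreases at least at unit rate. Thus the $s$-th removal time satisfies $r_s\le\max(r_{s-1},a_s)+D$. The auxiliary departure times satisfy $r'_s=\max(r'_{s-1},a_s)+2D$. By induction $r_s\le r'_s-D$, which proves the first claim.

The fraction of arrivals that find an M/D/1 queue busy is its load, here $2\lambda D$. The fraction of interarrival times at most $D$ is $1-e^{-\lambda D}\le\lambda D$. ∎

In particular, under the squeezing policy the learner wins an isolated target $e_s$ exactly when $e_s\in A(Y_s)$.

Let $\mathcal S$ be the class of intersections of $Q$ with at most five open or closed half-planes.

**Lemma 5.** Fix $0<\eta<1$. Almost surely, for all large $n$, the following hold for every $S\in\mathcal S$.

(a) If $\varphi(S)\le n^{-1-\eta}$, then $S$ contains at most $22/\eta$ of $e_1,\dots,e_n$.

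(b) For every integer interval $Z\subset[1,n]$,
$$\big|\#\{s\in Z:e_s\in S\}-|Z|\varphi(S)\big|\le\tfrac1{100}|Z|\varphi(S)+C\log n .$$

*Proof.* Discretize the directions and offsets of half-planes with mesh $cn^{-2}$. This gives at most $Cn^{20}$ sets such that every $S\in\mathcal S$ lies between two of them whose masses differ by at most $5n^{-2}$.

A set of mass at most $6n^{-1-\eta}$ contains $\lceil22/\eta\rceil$ of the targets with probability $O(n^{-22})$. By Bernstein's inequality, a binomial variable of mean $\mu$ deviates by more than $\mu/100+u$ with probability at most $2e^{-cu}$. Union bounds over the sets and intervals, followed by the Borel–Cantelli lemma, give both claims. ∎

Suppose that $0\le f\le u_0$ and that $\{f>u\}\in\mathcal S$ for all $u>0$. Integrating over $u$ extends (b) to $\sum_{s\in Z}f(e_s)$, with additive error $Cu_0\log n$. We apply this to the positive and negative parts of $\nu\cdot\operatorname{vers}(q-p)$, restricted by at most three half-planes. Their superlevel sets are convex wedges.

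We also use the almost sure weak convergence of the empirical measure of the targets to $\varphi$. If $p_n\to p$ and $\nu_n\to\nu$ along a subsequence, it allows passage to the limit in averages of continuous functions of $\nu_n$ and $\operatorname{vers}(e_s-p_n)$ over a fixed convex set. Indeed, the integrands are bounded and converge uniformly away from $p$.

### 4.3 Convergence of the squeezing policy

**Proposition 6.** Let $\lambda\ge0$. Suppose that
$$\|F_{A(Y)}(p)\|>3\lambda D\quad\text{for all }Y\in[h,H]\text{ and all }p\in Q\text{ with }y(p)\ge Y. \tag{4}$$
Then almost surely $Y_n=h$ for all large $n$, from whatever round and finite memory the policy is started. For $\lambda=0$, condition (4) always holds.

*Proof.* The decrements in (3) have a divergent sum, so it suffices to exclude infinitely many resets. Suppose that there is a reset at $n+1$ for infinitely many $n$. Along a subsequence, the value (3) tends to some $Y\in[h,H]$, and $p_n\to p$ with $y(p)\ge Y$.

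Fix $\epsilon>0$. The sum of the decrements over $\epsilon n\le s\le n+1$ tends to zero, whereas the level has dropped by at least one since the previous reset. Hence, for large $n$, that reset occurred before $\epsilon n$, and $|Y_s-Y|\le\epsilon$ for $\epsilon n\le s\le n$.

The sets $B_n$ and $\{e_s\in A(Y):s\le n\}$ can therefore differ only in $B_0$, in targets that are not isolated, in targets with $s<\epsilon n$, and in targets with $|y(e_s)-Y|\le\epsilon$. These number at most $(3\lambda D+C\epsilon+o(1))n$. Divide (2) by $n$, let $n\to\infty$, and then let $\epsilon\to0$. We obtain $\|F_{A(Y)}(p)\|\le3\lambda D$, contrary to (4).

Finally, all of $A(Y)$ lies below $p$, so its pull is never zero. ∎

**Lemma 7.** Let $O\in Q$ be farthest from some fixed point of $Q$. Let $y$ be measured from $O$ toward that point, and put $\mu=\varphi(A(Y))$. If $0<Y\le H$ and $y(p)\ge Y$, then
$$\|F_{A(Y)}(p)\|\ge c\,\mu^{4/3}\log(e/\mu).$$
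If $Q$ is a polygon, then $\|F_{A(Y)}(p)\|\ge c\mu$.

*Proof.* Write $A=A(Y)$, and let $w$ be the length of its horizontal projection. Since $Q$ lies in a disk tangent to $\{y=0\}$ at $O$, we have $w\le C\sqrt Y$. The closure of $A$ contains the image of $Q$ under the homothety of center $O$ and ratio $Y/H$. It thus contains a disk of radius $cY$, and convexity gives $\mu\ge cYw$. Hence $w^3\le C\mu$. For a polygon, $O$ is a vertex and $w\le CY$, so that $w^2\le C\mu$.

Suppose first that at least $7/8$ of the mass of $A$ lies on one side of the vertical line through $p$, say the left. The scalar product of $\operatorname{vers}(q-p)$ with $(-1,-1)$ is at least $1$ on that part and at least $-1$ on the rest. So $\sqrt2\,\|F_A(p)\|\ge3\mu/4$, which suffices.

Otherwise each side has mass at least $\mu/8$. The length of the vertical sections of $A$ is a concave function, with maximum comparable to $\mu/w$. Therefore $x_p$ is at distance at least $cw$ from both ends of the projection. By concavity, the sections within some distance $a=cw$ of $x_p$ have length at least $\beta=c\mu/w$.

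By Lemma 3, the downward pull is at least
$$cJ(a,\beta)\ge c\mu\,s\log(1+1/s),\qquad s=\beta/a .$$
The function $s\log(1+1/s)$ is increasing. We have $s\ge c\mu^{1/3}$ in general, and $s\ge c$ for a polygon. ∎

### 4.4 Targets that the learner cannot lose

In this subsection the rival is arbitrary. Let $\mathcal F_s$ be the history up to the arrival of target $s$, including its arrival time but not its location. If $X_s$ is an $\mathcal F_{s+2}$-measurable indicator, the martingale strong law, applied separately to even and odd $s$, gives
$$\sum_{s\le n}\big(X_s-\mathbb E[X_s\mid\mathcal F_s]\big)=o(n)\quad\text{a.s.} \tag{5}$$
For $\lambda=0$ we use Lévy's extension of the Borel–Cantelli lemma [16, §12.15]. It states that, for $\mathcal F_{s+1}$-measurable indicators, the ratio of $\sum_{s\le n}X_s$ to $\sum_{s\le n}\mathbb E[X_s\mid\mathcal F_s]$ tends to one almost surely on the event that the second sum diverges.

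**Lemma 8.** If $Q$ is smooth and target $s$ is fresh, then with conditional probability at least $c\,d(p_{s-1})^{3/2}$, given $\mathcal F_s$, it is isolated and won by the learner.

*Proof.* Put $p=p_{s-1}$. The points at least as close to $p$ as to the rival include a half-plane containing $p$. By Blaschke's rolling theorem, at every boundary point there is a tangent disk of a fixed radius $\rho_1$ contained in $Q$.

If $d(p)<\rho_1$, then $p$ lies at depth $d(p)$ in the disk tangent at its nearest boundary point. The half-plane cuts an area at least $c\,d(p)^{3/2}$ from this disk. If $d(p)\ge\rho_1$, it contains half of the disk of radius $\rho_1$ centered at $p$. Independently of its location, the target is isolated with probability $e^{-\lambda D}$. ∎

Fix a disk of radius $2r$ inside $Q$, and let $\Delta$ be the concentric disk of radius $r$. Put
$$\rho=\frac{r^2}{16D},\qquad Q_0=\{q\in Q:d(q)\ge\rho\}.$$

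**Lemma 9.** For $\lambda>0$ and any $Q$, almost surely $\liminf_n|B_n\cap Q_0|/n\ge c\lambda$.

*Proof.* Let target $s$ be fresh, with the learner at $p$ and the rival at $z$. We exhibit an event in $\mathcal F_{s+2}$, of conditional probability at least $c\lambda$, on which the learner wins one of $e_s,e_{s+1}$ in $Q_0$. Each win is counted at most twice, so Lemma 4 and (5) then give the result.

Suppose that $\|z-p\|\ge r/4$. The disk $p+\frac r{8D}(\Delta-p)$ lies within $r/8$ of $p$, and it lies in $Q_0$ by concavity of $d$. It suffices that $e_s$ fall in this disk and be isolated. This has probability at least $c$.

Suppose that $\|z-p\|<r/4$. With probability at least $c$, the target $e_s$ falls in $\Delta$ at distance at least $r/2$ from $p$. Neither vehicle can then reach it within time $r/4$. With probability at least $c\lambda$, we also have $a_{s+1}-a_s\in[r/8,r/4]$.

At time $a_{s+1}$ the learner is then at a point $p'$ with $d(p')\ge2\rho$ and $\|p'-e_s\|\ge r/4>\rho$. The disk of radius $\rho$ about $p'$ lies in $Q_0$, and at least half of it is no farther from the learner than from the rival. If $e_{s+1}$ falls in that half and nothing else arrives for time $D$, the learner wins $e_{s+1}$. This has conditional probability at least $c$. ∎

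**Proposition 10.** The following hold almost surely.

(a) If $\lambda>0$, then $\liminf d(p_n)\ge c\sqrt{\lambda/\log(1/\lambda)}$, along the indices for which $p_n$ is defined.

(b) Let $\lambda=0$, let $B_0$ contain $k$ points of $Q_0$, and suppose that $\eta=50D/(k\rho)<1$. Then $d(p_n)>n^{-1/2-\eta}$ for all large $n$.

*Proof.* Suppose that $d(p_n)\le\rho/2$, and let $\nu$ be the inner unit normal at a boundary point nearest to $p_n$. Then $\nu\cdot(q-p_n)\ge-d(p_n)$ on $Q$, and $\nu\cdot(q-p_n)\ge\rho/2$ on $Q_0$. Writing $[u]_-=\max(-u,0)$, we get from (2)
$$\frac{\rho}{2D}\,|B_n\cap Q_0|\le1+\sum_{q\in B_0\cup\{e_1,\dots,e_n\}}\big[\nu\cdot\operatorname{vers}(q-p_n)\big]_- . \tag{6}$$

(a) We may assume that $d_*=\liminf d(p_n)<\rho/2$. Divide (6) by $n$, and pass to a subsequence along which $d(p_n)\to d_*$ and both $p_n$ and $\nu$ converge. Lemmas 9 and 3 give
$$c\lambda\le CJ(D,d_*)\le Cd_*^2\log(1+D/d_*),$$
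where the right side is zero if $d_*=0$. The claim follows.

(b) Put $h_n=n^{-1/2-\eta}$, and suppose that $d(p_n)\le h_n$ for some large $n$. Only points within $h_n$ of the supporting line contribute to the sum in (6), and no point of $B_0$ is among them.

The part of this strip within lateral distance $h_nn^{\eta/2}$ of $p_n$ has mass at most $n^{-1-\eta}$. It contributes at most $22/\eta$, by Lemma 5(a). On the two remaining parts, each term is at most $n^{-\eta/2}$. By the extension of Lemma 5(b), they contribute at most
$$CnJ(D,h_n)+Cn^{-\eta/2}\log n=o(1).$$
Thus (6) gives $25/\eta\le2+22/\eta$, which is false. ∎

### 4.5 Analysis of the baiting policy

The parameters will be chosen in the order $\Lambda,b,K,w_0$. The constants $c,C$ do not depend on them. Constants $c_K,C_K$ may depend on $\Lambda,b,K$, but not on $w_0,T,j$. Put
$$M_j=t_jw_j^3=M_0(\Lambda b)^j,\qquad E_j=t_jw_j^4=E_0\Lambda^j,\qquad L_j=\log(1/w_j).$$
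Here $M_j$ is the scale of the memory size, and $E_j$ is the scale of the vertical pulls without their logarithmic factor.

Under the map $(x,y)\mapsto(x/w,y/w^2)$, the region $Q$ converges locally to $\{y\ge x^2\}$ as $w\to0$. The caps therefore converge to parabolic segments. The segment between $\alpha$ and $\alpha'$ has vertical sections of length $(x-\alpha)(\alpha'-x)$. Since $\varphi$ is continuous, the following hold for all $j$ once $K$ is large and $w_0$ is small.

- **(G1)** We have $\varphi(P_j)\asymp w_j^3$ and $\varphi(P_{j+1})\le2b^{-3}\varphi(P_j)$. The cap $P_j$ lies over $[-5.1w_j,-2.9w_j]$. At most $1/6$ of its mass lies to the left of $-4.5w_j$, and at most $1/6$ to the right of $-3.5w_j$; the limiting fraction is $5/32$. Its sections over $[-4.75w_j,-3.25w_j]$ have length at least $w_j^2/4$.
- **(G2)** We have $\varphi(R_j)\asymp K^3w_j^3$ and $R_j\supset P_j\cup P_{j+1}$. At most $1/10$ of its mass lies in $\{x\le0\}$. Its sections over $[-4.75w_j,0.25w_j]$ have length at least $Kw_j^2$. On $R_j$ we have $y\le CK^2w_j^2$ and $y<(K-6)w_jx+6Kw_j^2$.

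Consider an attempt that has not yet been abandoned. Call rounds $1,\dots,T$ holding phase $0$. *Epoch* $j$ consists of holding phase $j$ and moving phase $j$. Statements about a phase include its initial instant.

Up to $\log T$ extra or missing points, the memory is the disjoint union of the following *blocks*, for $i\ge1$:

- $\mathcal P_i$, the targets that have fallen in $P_i$ during holding phases $i-1$ and $i$;
- $\mathcal R_i$, the targets that have fallen in $R_i$ during moving phase $i$.

Assume that $T$ is so large that Lemma 5(b) holds for all $n\ge T$. That lemma is uniform in the interval, so it applies to our random phases. In epoch $j$, its additive errors over all blocks, together with the exceptional points, total $O(j\log t_j)$. For large $T$ this is an arbitrarily small fraction of $E_j$, and hence of $M_j$, uniformly in $j$. We call such terms *negligible* and absorb them into the constants.

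Call an instant of moving phase $j$ *late* if the phase has lasted more than $c_0t_j/K^3$ rounds. The constant $c_0$ depends only on $Q,\varphi$ and is fixed in the next proof. Put
$$x_-=-4.5w_j,\qquad x_+=\begin{cases}0&\text{at late instants,}\\-3.5w_j&\text{at all other instants of epoch }j.\end{cases}$$

**Lemma 11.** Moving phase $j$ lasts at most $Ct_j/K^3$ rounds. Throughout epoch $j$,
$$|B|\le CM_j,\qquad I(x_-)\ge c_KM_j,\qquad I(x_+)\le-c_KM_j .$$

*Proof.* We argue by induction on $j$. We also show that moving phase $j$ ends with $I(-4w_{j+1})=0$. For large $K$, the duration bound implies that each holding phase $i$ has at least $t_i/2$ rounds.

At the start of holding phase $j\ge2$ we have $I(-4w_j)=0$. By (G1), the block $\mathcal P_j$ already has at least $ct_{j-1}w_j^3$ points over each of the intervals $(-4.5w_j,-4w_j]$ and $(-4w_j,-3.5w_j]$. Hence $I(-4.5w_j)$ and $-I(-3.5w_j)$ are both at least $ct_{j-1}w_j^3$. For $j=1$, the same conclusion follows from the mass fractions in (G1).

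By those fractions and Lemma 5(b), $\sigma$ rounds of holding increase both quantities by at least $c\sigma w_j^3$, up to a negligible term. So at every instant $n$ of the holding phase,
$$I(-4.5w_j)\ge cnw_j^3,\qquad I(-3.5w_j)\le-cnw_j^3. \tag{7}$$
Since $n\ge t_{j-1}$, these are the required bounds. At $n=t_j$ the margin is $cM_j$.

In particular, $I(-4w_{j+1})$ is negative when the moving phase begins. It changes by unit steps, so it equals zero when the phase ends.

By (G2), $\tau$ rounds of moving increase $I(x)$, for every $x\le0$, by at least $\tau\varphi(R_j)/2$, up to a negligible term. Throughout the phase, $\tau\varphi(R_j)$ is therefore at most $2|B_{t_j}|$ plus a negligible term, and the phase adds at most $3|B_{t_j}|$ points. Thus
$$|B_{t_1}|\le CM_1,\qquad |B_{t_{j+1}}|\le4|B_{t_j}|+CM_{j+1}.$$
Because $M_{j+1}\ge8M_j$, this yields $|B|\le CM_j$ throughout epoch $j$, with $C$ independent of $j$. The duration bound follows from (G2).

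It remains to check the imbalances while moving. The bound $I(-4.5w_j)\ge cM_j$ persists, since this quantity can decrease only negligibly. Before the phase is late, at most $Cc_0M_j$ points have been added. For small $c_0$, (7) then still gives $I(-3.5w_j)\le-cM_j/2$. Finally, throughout the phase,
$$I(0)=I(-4w_{j+1})-2\,\#\{q\in B:-4w_{j+1}<x_q\le0\}\le-ct_jw_{j+1}^3\le-c_KM_j,$$
because of the points already in $\mathcal P_{j+1}$. ∎

Let $G$ be the cap to be guarded: $P_j$ while holding and $R_j$ while moving. Its boundary line has slope $\gamma$, with $|\gamma|\le Kw_j$, and upward unit normal $\nu$. Put
$$V=\overline G\cap\{x_-\le x\le x_+\}.$$
Call the blocks with index $i<j$ *outer*. During holding phase $j$, call $\mathcal P_{j+1}$ outer as well. Every other block is contained in $G$.

**Lemma 12.** For every $p\in V$,
$$\sum_{q\text{ in outer blocks}}|\nu\cdot\operatorname{vers}(q-p)|\le\frac CK E_{j-1}L_j+C_KE_j, \tag{8}$$
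$$\sum_{q\in B}|\nu\cdot\operatorname{vers}(q-p)|\le C_KE_jL_j. \tag{9}$$

*Proof.* Use the area-preserving coordinates $\xi=x_q-x_p$ and $\zeta=y_q-y_p-\gamma\xi$. Since $|\gamma|\le1$,
$$|\nu\cdot\operatorname{vers}(q-p)|\asymp\frac{|\zeta|}{\sqrt{\xi^2+\zeta^2}}, \tag{10}$$
with absolute constants. Note that $-4.5w_j\le x_p\le0$ and $0\le y_p\le6Kw_j^2$.

Consider a block of index $i\le j$. Each of its points with $|\xi|\ge w_i$ contributes at most $C_Kw_i$, so together they contribute at most $C_Kw_iM_i=C_KE_i$. By (G1), this covers all of $\mathcal P_i$ when $i<j$. While holding, all of $\mathcal P_{j+1}$ has $|\xi|\ge w_j$, and it likewise contributes at most $C_KE_j$.

The points of $\mathcal R_i$ with $|\xi|<w_i$ have $|\zeta|\le8Kw_i^2$, by (G2). By Lemmas 3, 5 and 11, they contribute at most
$$C\,\frac{t_i}{K^3}\,J(w_i,8Kw_i^2)\le\frac CKE_iL_i,$$
up to a negligible term. Summing the geometric series over $i<j$ gives (8).

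The same bounds cover $\mathcal R_j$. Finally, $\mathcal P_j\cup\mathcal P_{j+1}$ lies in $\{|\xi|\le6w_j,\ |\zeta|\le12Kw_j^2\}$. It therefore contributes at most $Ct_jJ(6w_j,12Kw_j^2)\le C_KE_jL_j$. This proves (9). ∎

**Proposition 13.** There is an integer $\Lambda$, depending only on $Q$ and $\varphi$, with the following property. For every $b\ge10$ one can choose $K$ and $w_0$ so that, almost surely, some attempt is never abandoned.

*Proof.* Every preparation ends, by Proposition 6. It therefore suffices to show that an attempt with sufficiently large $T$ is never abandoned. Lemma 11 excludes overlong moving phases when $K$ is large.

We show that no minimizer of $W$ over $V$ lies on the vertical sides of $V$ or on the line bounding $G$. Such a minimizer is then a local minimizer over $Q$, and hence a global one. The memory is almost surely not collinear, so the minimizer is unique. It is thus the reference point, and it lies in $G$, as required.

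*The vertical sides.* A unit vector $u$ is within $\sqrt2\,|u_y|$ of the nearer of $(\pm1,0)$, and $|u_y|\le|\nu\cdot u|+|\gamma|$. By (9) and Lemma 11, for every $p\in V$,
$$\|F_B(p)-(I(x_p),0)\|\le C_KE_jL_j=C_Kw_jL_jM_j .$$
Let $x_p=x_-$, and let $v$ be the unit vector from $p$ toward a point on the opposite side of $V$. Its slope is at most $C_Kw_j$ in absolute value, so its first coordinate is at least $1/2$. Hence
$$v\cdot F_B(p)\ge(c_K-C_Kw_jL_j)M_j>1$$
for small $w_0$ and large $T$. By (1), $p$ does not minimize $W$ over $V$. The side $x_p=x_+$ is symmetric.

*The top.* Let $p$ lie on the line bounding $G$, with $x_-<x_p<x_+$. The direction $-\nu$ points into $V$, so by (1) it suffices to prove that $-\nu\cdot F_B(p)>1$. All points of $G$ contribute non-negatively to this quantity. The outer blocks are controlled by (8).

Suppose that the instant is not late. Then $P_j$ lies in $\{\zeta<0\}$, and its sections over $|\xi|\le w_j/4$ have length at least $w_j^2/4$. By (10) and Lemmas 3 and 5, the part of $\mathcal P_j$ collected in holding phase $j-1$ contributes at least
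$$c\,t_{j-1}J(w_j/4,w_j^2/4)\ge c\,b^{-4}E_{j-1}L_j .$$
Therefore
$$-\nu\cdot F_B(p)\ge\Big(\frac c{b^4}-\frac CK\Big)E_{j-1}L_j-C_KE_j. \tag{11}$$

Suppose that the instant is late. The sections of $R_j$ over $|\xi|\le w_j/4$ have length at least $Kw_j^2$. For small $w_0$, the block $\mathcal R_j$ thus contributes at least
$$c\,\frac{c_0t_j}{K^3}\,J(w_j/4,Kw_j^2)\ge\frac cKE_jL_j .$$
Since $E_{j-1}=E_j/\Lambda$,
$$-\nu\cdot F_B(p)\ge\Big(c-\frac C\Lambda\Big)\frac{E_jL_j}K-C_KE_j. \tag{12}$$

Choose $\Lambda$ so that the bracket in (12) is positive. Given $b$, choose $K$ so that the bracket in (11) is positive. Then choose $w_0$ so small, and thus every $L_j$ so large, that both right sides are at least $E_j$. For large $T$ this exceeds one. ∎

### 4.6 What the median policy guarantees

The preceding results combine into the two main theorems.

**Theorem 14 (Positive load).** For all sufficiently small $\lambda>0$ and any initial memory, the following hold almost surely.

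(a) In every convex region, the squeezing policy with a suitable direction and floor achieves
$$\limsup_{n\to\infty}\frac{N_n}n\le C\Big(\frac{\lambda}{\log(1/\lambda)}\Big)^{3/4}.$$

(b) If $Q$ is smooth, then against every rival
$$\liminf_{n\to\infty}\frac{N_n}n\ge c\Big(\frac{\lambda}{\log(1/\lambda)}\Big)^{3/4}.$$

(c) If $Q$ is a polygon, the squeezing policy achieves $\limsup N_n/n\le C\lambda$, and against every rival $\liminf N_n/n\ge c\lambda$.

*Proof.* (a) Use the direction of Lemma 7, and choose the floor so that $\varphi(A(h))=C_1(\lambda/\log(1/\lambda))^{3/4}$. The function $\mu^{4/3}\log(e/\mu)$ increases on $(0,1]$, so Lemma 7 gives (4) when $C_1$ is large and $\lambda$ is small. By Proposition 6 and Lemma 4,
$$\limsup N_n/n\le\varphi(A(h))+3\lambda D .$$

(b) Insert Proposition 10(a) into Lemma 8, and apply (5) and Lemma 4.

(c) For the upper bound, repeat (a) with $\varphi(A(h))=C_1\lambda$ and the second bound of Lemma 7. The lower bound is Lemma 9. ∎

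**Theorem 15 (Light load).** Let $Q$ be smooth and $\lambda=0$.

(a) For every $\varepsilon>0$ there is a policy for the rival such that, from any initial memory, almost surely $N_n\le n^{1/4+\varepsilon}$ for all large $n$.

(b) If $B_0$ contains $k\ge C$ points of $Q_0$, then against every rival, almost surely $N_n\ge n^{1/4-C/k}$ for all large $n$.

*Proof.* (a) Consider the attempt given by Proposition 13. For $t_{j-1}\le n\le t_j$, Lemma 11 gives $N_n\le CM_j$. Hence
$$\limsup_{n\to\infty}\frac{\log N_n}{\log n}\le\frac{\log(\Lambda b)}{\log(\Lambda b^4)} .$$
Since $\Lambda$ does not depend on $b$, the right side tends to $1/4$ as $b\to\infty$.

(b) Take $k$ so large that $\eta=50D/(k\rho)<1/8$. By Proposition 10(b) and Lemma 8, the conditional winning probabilities up to round $n$ sum to at least $cn^{1/4-3\eta/2}$ for large $n$. Lévy's lemma gives $N_n\ge n^{1/4-2\eta}$ for all large $n$. ∎

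A learner that works alone for long enough before the rival appears satisfies the hypothesis of (b) with arbitrarily large $k$. Thus $1/4$ cannot be replaced by a smaller number in (a).

### 4.7 A comparison with MacQueen's rule

MacQueen's algorithm [5] uses the centroid of the memory in place of its median. Although the centroid is the less robust statistic, it gives the better guarantee here.

**Proposition 16.** Let $Q$ be smooth and $B_0\ne\emptyset$, and let the learner use the centroid of its memory as its reference point. Against every rival, the following hold almost surely.

(a) For small $\lambda>0$, $\liminf N_n/n\ge c\lambda^{3/5}$.

(b) For $\lambda=0$, $\liminf N_n/n^{2/5}>0$.

*Proof.* Lemmas 4, 8 and 9 do not depend on how the reference point is chosen. By concavity, $d(p_s)\ge|B_s|^{-1}\sum_{q\in B_s}d(q)$.

(a) For large $n$, Lemma 9 gives $N_n\ge c\lambda n$, and also $d(p_s)\ge c\lambda n/N_n$ for $n/2\le s\le n$. Lemma 8 and (5) then give $N_n\ge cn(\lambda n/N_n)^{3/2}-o(n)$. Hence $(N_n/n)^{5/2}\ge c\lambda^{3/2}-o(1)$.

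(b) For $s\le n$ we have $d(p_s)\ge c'/(1+N_n)$, where $c'>0$ depends on $B_0$. The conditional winning probabilities therefore sum to at least $c''n(1+N_n)^{-3/2}$. If $N_n\le n^{2/5}$ for only finitely many $n$, the claim holds. Otherwise this sum diverges, and Lévy's lemma gives $(1+N_n)^{5/2}\ge c''n/2$ for all large $n$. ∎

## 5 Consequences for the game

In Section 5 of [1], each agent may choose any policy, and its utility is the expected number of targets it serves within a given horizon. The equilibrium statement made there fails already for two agents.

**Proposition 17.** For two agents in any convex region, all sufficiently small $\lambda>0$ and all sufficiently long horizons, the pair $(\pi_{\rm nc},\pi_{\rm nc})$ is not a Nash equilibrium of this game. One of the agents can raise its expected share from at most $1/2$ to at least $1-C\lambda^{3/4}$.

*Proof.* Over a horizon $t$ the two utilities sum to at most $\lambda t$, so one of them is at most $\lambda t/2$. Let that agent switch to the squeezing policy. The number of outstanding targets is bounded by the length of the auxiliary queue, which is $o(t)$ almost surely. By Theorem 14(a), the deviating agent serves an asymptotic fraction at least $1-C\lambda^{3/4}$ of all targets. Fatou's lemma gives the same bound in expectation for large $t$, after enlarging $C$. ∎

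The loss is caused by the updating of the reference point. An agent that always returns to a fixed interior point wins every isolated target in some half of a fixed disk about that point. It therefore keeps a share bounded away from zero as $\lambda\to0$.

## 6 Conclusions

One rival of equal speed can take almost all targets from a vehicle that waits at the median of its own past. In a smooth convex region the guaranteed share has exact order $(\lambda/\log(1/\lambda))^{3/4}$, and in a convex polygon it has exact order $\lambda$. In the light-load limit in a smooth region, the guaranteed growth exponent tends to $1/4$ with the length of training.

Three questions remain open. The light-load lower bound needs a trained learner, and we have not determined the exact exponent for a fixed or empty initial memory. The baiting policy needs a point of positive curvature, so we do not know the light-load exponent in a polygon. Finally, all our results concern one learner and one rival. It is unclear how much a single rival can take from a large fleet of learners.
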